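# How Many Splits Does Sparse Recovery Need? Decision Stumps under Arbitrary Feature Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision stumps recover the $s$ active features among $p$ from $O(s\log p)$ samples when the data are sub-Gaussian, and this rate holds for both the median and the optimal split. We ask what happens when the feature distribution is arbitrary. The usual stump can then fail at every sample size. Replacing the responses by their ranks restores recovery, but the splitting rule starts to matter. Consider linear models with i.i.d. features, comparable coefficients and noise no more spread out than the signal, with $p$ at least a fixed power of $s$. The worst-case sample complexity is $\Theta(s^2\log p)$ for the median split, $\Theta(s\log s\log p)$ for the optimal split, and $\Theta(s(1+\frac{\log s}{K})\log p)$ for a monotone tree with $K$ leaves. Among power laws, the optimal split loses its logarithm only at tail index exactly $2$. These rates follow from matching upper and lower bounds for individual monotone additive models. For noiseless models with coefficients of equal magnitude, an unrestricted monotone tree succeeds with $(4+o(1))s\log p$ samples under every continuous feature distribution, provided $\log s=o(\log p)$.

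## 1 Introduction

Tree based importance scores are a standard tool for variable selection. One reason is that a tree sees a feature only through the order of its values, so skewed or heavy-tailed features need no preprocessing.

The simplest such method, DStump, fits a one-split tree to each feature and ranks the features by the decrease in impurity. Banihashem, Hajiaghayi, and Springer (2023) proved that it recovers a sparse linear model from $O(s\log p)$ samples, the rate of Lasso. They obtain this rate for the median split as well as the optimal split, and each split wins one of their experiments. This suggests that optimizing the split, or growing the tree further, can gain only a constant factor.

Their theorem assumes sub-Gaussian components. A tree ignores the tails of the feature it splits on, but those tails still enter the response. We therefore ask: *how large must the tree be for $O(s\log p)$ samples to suffice under every feature distribution?*

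For monotone single-feature trees fitted to the ranks of the response, the answer is $\Theta(\log s)$ leaves, that is, depth $\log_2\log s+O(1)$. We also find the worst-case cost of every smaller tree.

Section 2 summarizes the results and Section 3 discusses earlier work. Section 4 describes the algorithm, Section 5 states the guarantees, and Section 6 proves the two general theorems. Section 7 concludes, and the appendix contains the remaining proofs.

## 2 Our Results

We observe $n\ge2$ independent samples from the model
$$Y=\sum_{k\in S}f_k(X_k)+W,\qquad S\subset[p],\quad 1\le |S|=s<p.$$
The features $X_1,\dots,X_p$ and the noise $W$ are independent, and each $f_k$ is monotone. No moments are assumed. The goal is to recover $S$.

We study RankStump, which is DStump run on the ranks of the responses, together with its extension to $K$ leaves. Our contributions are as follows.

- We determine the worst-case sample complexity of each rule in the linear model. Optimizing the split saves a factor $s/\log s$, and each doubling of the number of leaves saves a further constant factor until there are about $\log s$ leaves.
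- We identify what each rule measures in an additive model. After a component is clipped at the scale of $Y$, the median split responds to its $L^1$ norm, the optimal split to its weak $L^2$ norm, and an unrestricted monotone tree to its $L^2$ norm.
- We show that the rank of a sum of i.i.d. continuous variables always has at least half of its variance in main effects. This gives the universal constant $4$.
- We show that DStump on the raw responses can fail at every sample size, and that with ranks a deterministic threshold handles unknown $s$.

## 3 Related Work

Kazemitabar et al. (2017) introduced DStump and proved an $O(s^2\log p)$ bound. Klusowski and Tian (2021) analyzed the optimal split, and Banihashem et al. (2023) reached $O(s\log p)$ for both splits. These analyses need light tails, and their upper bounds do not establish a separation between the splits.

The closest precedent for our logarithmic factor is a lemma of Klusowski (2020). It says that an optimal stump captures a $1/O(\log n)$ fraction of the gain of any monotone fit. Klusowski and Tian (2021) exhibit a data vector for which this is tight. We show that a factor $\log s$ arises in the sample complexity of an ordinary linear model, and we determine how it disappears as $K$ grows.

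Splitting on ranks is an established idea. The optimal rank split is a maximally selected rank statistic (Lausen and Schumacher 1992), used in forests by Wright, Dankowski, and Ziegler (2017). Li et al. (2012) screen features by rank correlation under assumed lower bounds on the marginal signal. Here the main task is to determine that signal in terms of $s$ for an arbitrary distribution.

For sparse linear regression, Lecué and Mendelson (2017) showed that basis pursuit can need polynomially many samples in $p$ when the entries have only a fixed number of well-behaved moments, even for $s=1$. Robust estimators tolerate heavier tails and correlated features, but retain moment conditions (Liu and Novikov 2024; Zhou et al. 2026). Li and Zhang (2013) and Li (2015) give one-pass decoders for deliberately chosen stable designs. Our feature distribution is arbitrary and unknown.

Two proof ideas are borrowed. The pigeonhole step in Lemma 6.3 is a crude form of the inequality of Alon and Yuster (1995). Lemma A.2 uses the Efron–Stein decomposition in the manner of Dembo, Kagan, and Shepp (2001).

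## 4 Algorithm Description

### 4.1 Notation and Problem Setup

A feature with quantile function $Q$ can be written as $Q(X_k)$ with $X_k$ uniform on $(0,1)$. Sorting it with random tie-breaking is equivalent in law to sorting $X_k$. As in Banihashem et al. (2023), we therefore take every $X_k$ to be uniform and absorb $Q$ into $f_k$. For a function $h$ on $(0,1)$, $\mathbb Eh$ and $\Pr(h\ge u)$ refer to the uniform law.

Hats denote empirical moments and primes denote independent copies. The letters $C,c$ denote positive constants that may change between lines. They are universal unless stated otherwise.

Let $F$ be the distribution function of $Y$, let $\zeta$ be an independent uniform variable, and put
$$U=F(Y-)+\zeta\,\big(F(Y)-F(Y-)\big).$$
Then $U$ is uniform. The normalized ranks $R_i=\operatorname{rank}(Y_i)/n$, with ties broken by the $\zeta_i$, are also the normalized ranks of the $U_i$. We use five standard facts.

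**(P1)** (Massart 1990) $\Pr(\|R-U\|_\infty>t)\le2e^{-2nt^2}$.

**(P2)** (Bernstein) For i.i.d. $Z_i$ with $|Z_i|\le1$ and $\mathbb EZ_i^2\le v$, we have $\Pr(|\widehat{\mathbb E}Z-\mathbb EZ|\ge t)\le2e^{-cnt^2/(v+t)}$.

**(P3)** (Maximal Hoeffding inequality) If the $Z_i$ are independent and $\mathbb Ee^{aZ_i}\le e^{a^2\sigma^2/2}$ for all real $a$, then
$$\Pr\Big(\max_{j\le m}|Z_1+\dots+Z_j|\ge t\Big)\le2e^{-t^2/(2m\sigma^2)}.$$
After centering, a variable in $[0,1]$ satisfies the hypothesis with $\sigma^2=1/4$, and a uniform variable satisfies it with $\sigma^2=1/12$.

**(P4)** (Daniels 1945) For i.i.d. $Z_i$, with probability at least $1-\delta$ we have $\#\{i:Z_i\ge u\}\le n\Pr(Z_1\ge u)/\delta$ for all $u$ simultaneously.

**(P5)** (Esseen 1968) For independent $Z_k$ and $t>0$,
$$\sup_x\Pr\Big(\Big|\sum_kZ_k-x\Big|\le t\Big)\le C\Big(\sum_k\mathbb E\min\{1,(Z_k-Z_k')^2/t^2\}\Big)^{-1/2}.$$

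### 4.2 RankStump Algorithm

A *rule* is an element $r\in\{\mathrm{med},2,3,\dots,\infty\}$. Order the samples by feature $k$. The class of fits $\mathcal C_{k,r}\subset\mathbb R^n$ is defined as follows.

- For $r=\mathrm{med}$, it contains the vectors that are constant on the first $\lfloor n/2\rfloor$ samples and constant on the rest.
- For $r=K$, it contains the nondecreasing and the nonincreasing vectors with at most $K$ distinct values.

Thus $r=2$ is the optimal split, and $r=K$ is a monotone tree of depth $\lceil\log_2K\rceil$. The *gain* of feature $k$ on $y\in\mathbb R^n$ is
$$G_{k,r}(y)=\widehat{\mathrm{Var}}(y)-\min_{\theta\in\mathcal C_{k,r}}\widehat{\mathbb E}(y-\theta)^2.$$

> **Algorithm 1: RankStump**
>
> **Input:** the data, $s$, and a rule $r$.
> 1. Compute the normalized ranks $R$ of the responses.
> 2. For each $k\in[p]$, sort by feature $k$ and compute $G_{k,r}(R)$.
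> 3. Return the $s$ features of largest gain, breaking ties at random.

DStump is the same procedure with $Y$ in place of $R$ and $r\in\{\mathrm{med},2\}$. For $r\in\{\mathrm{med},2,\infty\}$ the running time is $O(np\log n)$, using isotonic regression when $r=\infty$. Other values of $K$ take polynomial time by dynamic programming.

Each class is closed under $\theta\mapsto a\theta+b$, so
$$N_{k,r}(y):=G_{k,r}(y)^{1/2}=\sup_{\theta\in\mathcal C_{k,r}\text{ nonconstant}}\frac{|\widehat{\mathrm{Cov}}(\theta,y)|}{\widehat{\mathrm{Var}}(\theta)^{1/2}}.\tag{1}$$
Hence $N_{k,r}$ is a seminorm that vanishes on constants, and
$$N_{k,\mathrm{med}}(y)\le N_{k,2}(y)\le\dots\le N_{k,\infty}(y)\le(\widehat{\mathbb E}y^2)^{1/2}\le\|y\|_\infty.\tag{2}$$

## 5 Main Results

### 5.1 Linear Design

Suppose the features have a common law with quantile function $Q$, and $f_k=\beta_kQ$. Write $Y_0=Y-W$ for the signal. In place of a standard deviation we use the *spread*
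$$\rho(Z)=\min\{t\ge0:\Pr(|Z-Z'|\le t)\ge1/2\}.$$
Assume $\rho(Y_0)>0$, which always holds when the feature law has no atoms. Define
$$s_*=\frac{\|\beta\|_2^2}{\min_{k\in S}\beta_k^2}\Big(1+\frac{\rho(W)}{\rho(Y_0)}\Big)^2,\qquad \kappa_{\mathrm{med}}(x)=x^2,\qquad \kappa_K(x)=x\Big(1+\frac{\log x}{K}\Big),$$
with $\kappa_\infty(x)=x$. We have $s_*\asymp s$ when the active coefficients are comparable and $\rho(W)=O(\rho(Y_0))$.

**Theorem 5.1.** *Let $r$ be any rule.*

*(a) For every feature law and noise law as above, Algorithm 1 recovers $S$ with probability at least $1-\delta$ if $n\ge C\kappa_r(s_*)\log(ps_*/\delta)$.*

*(b) If $s\ge C$ and $p\ge s^C$, there is a model with $s_*=9s$ in which it fails with probability at least $3/4$ for every $n\le c\,\kappa_r(s)\log p$.*

The hard instances are power laws. In the *Pareto model* with index $\alpha>0$, we take $Q(x)=(1-x)^{-1/\alpha}$ and $\beta_k=1$ on $S$. The noise is Cauchy with scale parameter $\rho(Y_0)$. We say that the sample complexity is of order $n_*$ if the success probability is at least $3/4$ for $n\ge Cn_*$ and at most $1/4$ for $n\le cn_*$.

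**Theorem 5.2.** *Consider the Pareto model with $s\ge C$ and $p\ge s^C$, where constants may depend on $\alpha$.*

*(a) The sample complexity of Algorithm 1 is of order $\log p$ times the following.*

| Rule | $\alpha<1$ | $\alpha=1$ | $1<\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|---|---|
| Median split | $s^2$ | $s^2/\log^2s$ | $s^{2/\alpha}$ | $s\log s$ | $s$ |
| Optimal split | $s$ | $s$ | $s$ | $s\log s$ | $s$ |
| $K$ leaves | $s$ | $s$ | $s$ | $s(1+\frac{\log s}K)$ | $s$ |

*(b) Let $S$ be uniformly random. Every estimator that succeeds with probability above $1/4$ needs $n\ge cs\log p$. If $\alpha=2$ and the estimator sees each feature only through a $K$-valued function fixed in advance, it needs $n\ge c\,\kappa_K(s)\log p$.*

The optimal split therefore has the best possible rate for every $\alpha\ne2$. At $\alpha=2$, each of about $\log s$ dyadic ranges of a feature carries an equal share of the signal. One split captures only a bounded number of these shares.

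With no limit on the number of leaves, we obtain an explicit constant.

**Theorem 5.3.** *Suppose $W=0$, the active coefficients have equal magnitude, and the feature law has no atoms. Fix $\varepsilon>0$, and let $p\to\infty$ with $\log s=o(\log p)$. If $n\ge(4+\varepsilon)s\log p$, then Algorithm 1 with $r=\infty$ recovers $S$ with probability tending to one, uniformly over the feature law.*

This is within a factor of two of the threshold $2s\log(p-s)$ of Lasso under a Gaussian design (Wainwright 2009). Without ranks, stumps have no distribution-free guarantee at all.

**Proposition 5.4.** *Let the features be distributed as $e^{1/E}$, where $E$ is standard exponential. Let $\beta_k=1$ on $S$ and $W=0$. With either split, the success probability of DStump tends to zero as $s\to\infty$, uniformly over all $n\ge3$ and $p\ge2s$.*

### 5.2 Additive Design

We now allow different monotone components and different feature laws.

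**Definition 5.5.** A number $\tau>0$ is a *scale* of $Y$ if $\Pr(|Y-Y'|\le\tau)\ge1/4$. The *profile* of an active feature is
$$h_k(x)=\min\{1,\ |f_k(x)-f_k(1/2)|/\tau\}.$$
Its *strengths* are $\lambda_{\mathrm{med}}(h)=(\mathbb Eh)^2$, $\lambda_\infty(h)=\mathbb Eh^2$, and, for finite $K$,
$$\lambda_K(h)=\sup_{0=u_0\le u_1\le\dots\le u_{K-1}}\ \sum_{j=1}^{K-1}(u_j^2-u_{j-1}^2)\Pr(h\ge u_j).\tag{3}$$
We write $\lambda_r=\min_{k\in S}\lambda_r(h_k)$.

The sum in (3) equals $\mathbb Eg^2$, where $g$ is $h$ rounded down to the levels $u_j$. In particular, $\lambda_2(h)=\sup_{u>0}u^2\Pr(h\ge u)$ is the squared weak $L^2$ norm.

**Theorem 5.6.** *For every scale $\tau$ and rule $r$, Algorithm 1 recovers $S$ with probability at least $1-pn^Ce^{-cn\lambda_r}$. In particular, the failure probability is at most $\delta$ if $n\ge C\lambda_r^{-1}\log(p/(\lambda_r\delta))$.*

This bound is tight for each model in which $Y$ has a density of the natural size.

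**Theorem 5.7.** *Suppose $Y$ has a density bounded by $M/\tau$, where $M\ge1$. Let $p\ge\max\{C,2s\}$ and $\log p\le n\le p^c$. If $n\le c\log p/(M^2\lambda_r)$, then Algorithm 1 fails with probability at least $3/4$.*

Banihashem et al. (2023) state their bound in terms of $g_k^2/\sigma^2$. Here $g_k$ is the difference between the means of $f_k$ on the two halves of $(0,1)$, and $\sigma^2$ is a sum of squared sub-Gaussian norms. Lemma A.1(c) gives $\lambda_2(h_k)\ge g_k^2/(144\operatorname{Var}Y)$. The optimal rank split thus retains their guarantee, up to constants and the power of $n$ in the prefactor, with the variance in place of $\sigma^2$.

### 5.3 Unknown Sparsity Level

Banihashem et al. (2023) calibrate a threshold by rerunning DStump on permuted data. With $T$ runs, this adds $1/T$ to the error probability. With ranks, the gain of an inactive feature has a law that does not depend on the model, so no calibration is needed.

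**Corollary 5.8.** *There are universal constants $C_1,C$ such that, if $n\ge C\lambda_r^{-1}\log(p/(\lambda_r\delta))$, then*
$$\{k:G_{k,r}(R)>C_1\log(np/\delta)/n\}=S$$
*with probability at least $1-\delta$.*

## 6 Proofs

### 6.1 Proof of Theorem 5.6

We bound the active gains from below and the inactive gains from above.

**Lemma 6.1.** *There is a universal $c_1>0$ such that, for each $k\in S$, we have $G_{k,r}(R)\ge c_1\lambda_r$ with probability at least $1-Ce^{-cn\lambda_r}$.*

**Lemma 6.2.** *Let $y_1,\dots,y_n$ be i.i.d. and independent of feature $k$. Suppose their centered versions satisfy the hypothesis of (P3). For $0<\eta<1/2$ and $t>0$,*
$$\Pr(G_{k,\infty}(y)\ge t)\le n^{C_\eta}\exp\Big(-(1-2\eta)\frac{nt}{2\sigma^2}\Big).$$

For $k\notin S$, (2) gives $N_{k,r}(R)\le N_{k,\infty}(U)+\|R-U\|_\infty$. Lemma 6.2 and (P1) then yield
$$\Pr(G_{k,r}(R)\ge t)\le n^Ce^{-cnt}.\tag{4}$$
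Theorem 5.6 follows from Lemma 6.1, (4) with $t=c_1\lambda_r$, and a union bound. For Corollary 5.8, apply (4) at the stated threshold. That threshold is below $c_1\lambda_r$ at the stated sample size.

Lemma 6.2 is proved in the appendix. The main step toward Lemma 6.1 shows that the other terms of $Y$ cannot hide a component from the ranks, whatever their distribution.

**Lemma 6.3.** *Let $k\in S$ and $D=f_k(X_k)-f_k(X_k')$. For every bounded monotone $\phi$,*
$$|\mathrm{Cov}(U,\phi(X_k))|\ge\frac1{192}\,\mathbb E\big[|\phi(X_k)-\phi(X_k')|\min\{1,|D|/\tau\}\big].$$

*Proof.* We have $\mathbb E[2U-1\mid Y]=\mathbb E[\operatorname{sign}(Y-Y')\mid Y]$, with $\operatorname{sign}0=0$. Exchanging the two copies gives
$$\mathrm{Cov}(U,\phi(X_k))=\tfrac14\,\mathbb E\big[\operatorname{sign}(Y-Y')\,(\phi(X_k)-\phi(X_k'))\big].$$

Let $V=Y-f_k(X_k)$ and $Z=V-V'$. Then $Y-Y'=D+Z$, and $Z$ is symmetric and independent of $(X_k,X_k')$. For $d>0$,
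$$\mathbb E\operatorname{sign}(d+Z)=\Pr(-d<Z\le d)\ge q(d):=\Pr(|Z|<d).$$
The left side is odd in $d$. By monotonicity, $D\,(\phi(X_k)-\phi(X_k'))$ is either always nonnegative or always nonpositive. Hence
$$|\mathrm{Cov}(U,\phi(X_k))|\ge\tfrac14\,\mathbb E\big[|\phi(X_k)-\phi(X_k')|\,q(|D|)\big].$$

It remains to bound $q$. Condition on $X_k$ and $Y'$ in the definition of a scale. This shows that some closed interval of length $2\tau$ contains $V$ with probability at least $1/4$. For $0<d\le\tau$, cover this interval by at most $3\tau/d$ disjoint half-open intervals $I_j$ of length $d$. By Cauchy–Schwarz,
$$q(d)\ge\sum_j\Pr(V\in I_j)^2\ge\frac{d}{48\tau}.$$
Since $q$ is nondecreasing, $q(d)\ge\min\{1,d/\tau\}/48$ for all $d\ge0$. ∎

The next lemma transfers a population covariance to the sample.

**Lemma 6.4.** *Let $\phi:(0,1)\to[-1,1]$ be monotone with at most $K\le\infty$ values. Suppose $\mathbb E\phi^2=\gamma>0$ and $|\mathrm{Cov}(U,\phi(X_k))|\ge a\gamma$, where $0<a\le1$. Then, for $0<\eta<1$,*
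$$\Pr\big(N_{k,K}(R)<(1-\eta)a\sqrt\gamma\big)\le Ce^{-c\eta^2a^2n\gamma}.$$

*Proof.* Put $b=\eta/4$. By (P1) and (P2), outside an event of the stated probability,
$$|\widehat{\mathbb E}[\phi\,(U-\tfrac12)]|\ge(1-b)a\gamma,\qquad \widehat{\mathbb E}\phi^2\le(1+b)\gamma,$$
$$|\widehat{\mathbb E}U-\tfrac12|\le ba\sqrt\gamma,\qquad\|R-U\|_\infty\le ba\sqrt\gamma.$$
Use the sample values of $\phi(X_k)$ as $\theta$ in (1). Both $\widehat{\mathrm{Var}}(\phi)$ and $(\widehat{\mathbb E}\phi)^2$ are at most $\widehat{\mathbb E}\phi^2$, so
$$N_{k,K}(U)\ge\frac{|\widehat{\mathbb E}[\phi\,(U-\frac12)]|}{(\widehat{\mathbb E}\phi^2)^{1/2}}-|\widehat{\mathbb E}U-\tfrac12|\ge(1-3b)a\sqrt\gamma.$$
By (2), replacing $U$ by $R$ costs at most $ba\sqrt\gamma$. ∎

*Proof of Lemma 6.1.* We may assume $\lambda_r>0$. When $X_k$ and $X_k'$ lie on opposite sides of $1/2$, monotonicity gives
$$\min\{1,|D|/\tau\}\ge\max\{h_k(X_k),h_k(X_k')\}.\tag{5}$$

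*The rule $r=K$.* Choose a rounding $g\le h_k$ as in (3) with $\mathbb Eg^2\ge\lambda_K(h_k)/2$. If $K=\infty$, take $g=h_k$. Keep $g$ on the half of $(0,1)$ that contributes more to $\mathbb Eg^2$, and set it to zero on the other half.

The resulting function $\phi$ is monotone and has at most $K$ values. It satisfies $0\le\phi\le h_k$ and $\gamma:=\mathbb E\phi^2\ge\lambda_K/4$. Lemma 6.3 and (5) give
$$|\mathrm{Cov}(U,\phi(X_k))|\ge\mathbb E[\phi h_k]/192\ge\gamma/192.$$
Apply Lemma 6.4 with $a=1/192$ and $\eta=1/2$.

*The median split.* Take $\phi=\mathbf 1\{x>1/2\}$. Lemma 6.3 and (5) give $|\mathrm{Cov}(U,\phi(X_k))|\ge b:=\mathbb Eh_k/384$. We may assume $nb^2\ge C$, since the claim is otherwise vacuous.

Let $\theta$ be the indicator of the right child. It differs from the sample values of $\phi$ in exactly $|n\widehat{\mathbb E}\phi-\lceil n/2\rceil|$ places. By (P1) and (P2), outside an event of probability $Ce^{-cnb^2}$, this number is at most $nb/4$, and also
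$$|\widehat{\mathrm{Cov}}(\phi,U)|\ge3b/4,\qquad\|R-U\|_\infty\le b/4.$$
Then $|\widehat{\mathrm{Cov}}(\theta,U)|\ge b/2$, so (1) and (2) give $N_{k,\mathrm{med}}(R)\ge b/4$. ∎

### 6.2 Proof of Theorem 5.7

We use an elementary bound. If $Z\ge0$ and $w=\sup_{u>0}u^2\Pr(Z\ge u)$, then
$$\mathbb EZ\le\int_0^\infty\min\{1,w/u^2\}\,du=2\sqrt w.\tag{6}$$

*The weakest active feature has small gain.* Let $k\in S$ attain $\lambda_r$, and let $H_i$ be the value of $h_k(X_k)$ in sample $i$. Since $Y$ has a density, $U=F(Y)$. Define
$$U^0=F\big(Y-f_k(X_k)+f_k(1/2)\big),\qquad z=U-U^0.$$
The $U_i^0$ are i.i.d., lie in $[0,1]$, and are independent of feature $k$. The density bound gives $|z_i|\le MH_i$. By Lemma 6.2 and (P1), with probability at least $0.95$,
$$N_{k,r}(R)\le N_{k,r}(z)+C\sqrt{(\log n)/n}.$$

We claim that $N_{k,r}(z)\le CM\sqrt{\lambda_r}$ with probability at least $0.95$. For $r=\mathrm{med}$, (1) gives $N_{k,r}(z)\le CM\,\widehat{\mathbb E}H$. For $r=\infty$, (2) gives $N_{k,r}(z)^2\le M^2\,\widehat{\mathbb E}H^2$. Markov's inequality proves the claim in both cases.

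For finite $K$, let $A_j$ be the leaves of the best fit to $z$. There are at most $K$ of them. Applying (6) to the empirical law of $H$ within each leaf gives levels $u_j$ such that
$$G_{k,K}(z)\le\frac{M^2}n\sum_j\frac{(\sum_{i\in A_j}H_i)^2}{|A_j|}\le\frac{4M^2}{n}\sum_ju_j^2\,\#\{i\in A_j:H_i\ge u_j\}.$$
The right side is at most $4M^2$ times the empirical second moment of $H$ rounded down to these levels. That moment has the form (3), with empirical tail probabilities and at most $K$ positive levels. By (P4), with probability at least $0.95$ it is at most $20\lambda_{K+1}(h_k)$, for all choices of levels at once. Dropping the last term in (3) shows that $\lambda_{K+1}(h_k)\le\lambda_K(h_k)+\lambda_2(h_k)\le2\lambda_K(h_k)$. This proves the claim.

If the constants $c$ in the theorem are small enough, we conclude that
$$N_{k,r}(R)<\tfrac1{300}\sqrt{(\log p)/n}\tag{7}$$
with probability at least $0.9$.

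*Some inactive feature has larger gain.* By (2), it suffices to consider the median split. Condition on $R$ and put $m=\lfloor n/2\rfloor\ge n/3$. Each inactive feature $j$ independently selects a uniformly random left child $L$ of size $m$. By (1),
$$N_{j,\mathrm{med}}(R)\ge2|T|/n,\qquad T=\sum_{i\in L}(R_i-\widehat{\mathbb E}R).$$

Pair the samples of ranks $\ell$ and $\ell+m$ for $\ell\le m$. The set $L$ separates each pair with probability at least $1/2$. So the number $J\le m$ of separated pairs is at least $m/4\ge n/12$ with probability at least $1/3$.

Condition on which pairs are separated and on the sides of all other samples. Then $T$ is a constant plus $\frac m{2n}\Sigma$, where $\Sigma$ is a sum of $J$ independent fair signs. By symmetry, $\Pr(|T|\ge u/6)\ge\Pr(\Sigma\ge u)$ for every $u>0$.

For every attainable value $v$ of $\Sigma$, the method of types (Cover and Thomas 2006, Theorem 11.1.4) gives
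$$\Pr(\Sigma=v)\ge\frac{e^{-J\,\mathrm{KL}(\frac12+\frac v{2J}\,\|\,\frac12)}}{J+1}\ge\frac{e^{-v^2/J}}{J+1}.$$
Take $u=\sqrt{n\log p}/100$. When $J\ge n/12$ and $p$ is large, we have $u\ge2$ and $2u\le J$. Some attainable $v$ therefore lies in $[u,2u]$, and it satisfies $v^2/J\le(\log p)/100$.

Each inactive feature thus reaches the right side of (7) with probability at least $p^{-1/100}/(3(n+1))\ge p^{-1/2}$. There are at least $p/2$ independent trials, so one of them does so with probability at least $0.95$. Together with (7), this proves the theorem. ∎

## 7 Conclusion

Under arbitrary feature distributions, the median split, the optimal split and deeper monotone trees have different sample complexities. For trees fitted to ranks, the worst-case factors are $s^2$, $s\log s$ and $s$, and the last is reached at about $\log s$ leaves.

Our results assume independent features. Like earlier guarantees for stumps, they depend on $\|\beta\|_2^2/\min_{k\in S}\beta_k^2$. We have not determined the best constant in Theorem 5.3. The corresponding question in probability is whether the fraction $1/2$ in Lemma A.2 can be improved.

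## A Appendix

### A.1 Auxiliary Lemmas

**Lemma A.1.** *Let $h$ be a profile with $v=\mathbb Eh^2>0$.*

*(a) $\lambda_{\mathrm{med}}(h)\ge v^2$.*

*(b) $cv/(1+K^{-1}\log(1/v))\le\lambda_K(h)\le\min\{v,K\lambda_2(h)\}$.*

*(c) If $0<\operatorname{Var}Y<\infty$, then $\tau=2\sqrt{\operatorname{Var}Y}$ is a scale, and at this scale $\lambda_2(h_k)\ge g_k^2/(144\operatorname{Var}Y)$.*

*Proof.* Part (a) holds because $h\ge h^2$. The upper bound in (b) is immediate from (3).

For the lower bound in (b), round $h$ down to the levels $2^{-1},\dots,2^{-J}$, where $J=\lceil\log_2\sqrt{2/v}\,\rceil$. Values below $2^{-J}$ contribute at most $v/2$ to $\mathbb Eh^2$. All other values lose at most a factor of two. The rounded function therefore has second moment at least $v/8$. Keeping the best $K-1$ levels retains at least a fraction $\min\{1,(K-1)/J\}$ of it.

For (c), Chebyshev's inequality shows that $\tau$ is a scale. Put $d=|f_k-f_k(1/2)|$, so that $\mathbb Ed=|g_k|/2$. A median is within one standard deviation of the mean, so $\mathbb Ed^2\le2\operatorname{Var}f_k\le\tau^2$. By Cauchy–Schwarz and (6),
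$$|g_k|/2\le\tau\,\mathbb Eh_k+\big(\mathbb Ed^2\,\Pr(h_k=1)\big)^{1/2}\le3\tau\sqrt{\lambda_2(h_k)}.\qquad∎$$

**Lemma A.2.** *In the setting of Theorem 5.3, let $k\in S$ and $\psi(x)=\mathbb E[U\mid X_k=x]-1/2$. Then $\mathbb E\psi^2\ge\frac1{24s}=\frac1{2s}\operatorname{Var}U$.*

*Proof.* Normalize so that $|\beta_k|=1$ on $S$. Then $Y-Y'$ is a signed sum of $2s$ i.i.d. variables, with exactly $s$ plus signs. The variable $\Phi=\operatorname{sign}(Y-Y')$ has mean zero and second moment one. Let $\Phi=\sum_A\Phi_A$ be its orthogonal decomposition over subsets of the $2s$ variables (Efron and Stein 1981). Put $w=\sum_{|A|=1}\mathbb E\Phi_A^2$.

Let $B$ be *any* set of $s$ of these variables. If $B$ has $a$ plus signs and $s-a$ minus signs, its complement has $a$ minus signs and $s-a$ plus signs. So $Y-Y'=Z-Z'$, where $Z$ is the signed sum over $B$ and $Z'$ is an independent copy of $Z$. The law of $Z$ has no atoms. Hence the conditional expectation of $\Phi$ given the variables in $B$ is uniform on $[-1,1]$, and
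$$\sum_{A\subseteq B}\mathbb E\Phi_A^2=\frac13.$$

Now average over $B$. A singleton lies in $B$ with probability $1/2$, and a larger set lies in $B$ with probability at most $1/4$. Thus $1/3\le w/2+(1-w)/4$, which gives $w\ge1/3$.

Permuting variables of the same sign preserves $\Phi$, and exchanging the two sign groups negates it. All $2s$ singletons therefore have the same weight. The singleton term of $X_k$ is $2\psi(X_k)$, so $w=8s\,\mathbb E\psi^2$. ∎

### A.2 Proof of Lemma 6.2

We may assume the $y_i$ have mean zero. They remain i.i.d. after sorting by feature $k$. By (1), $nG_{k,\infty}(y)$ is the supremum of $\langle\theta,y\rangle^2$ over nonincreasing $\theta$ with $\sum_i\theta_i=0$ and $\|\theta\|_2=1$.

Fix the number $m$ of positive entries of $\theta$. Partition $\{1,\dots,m\}$ into consecutive blocks, where the block starting at $a$ ends at $\min\{m,\lfloor(1+\eta)a\rfloor\}$. Partition the remaining indices in the same way, counting from the right end. There are at most $C_\eta\log n$ blocks.

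For a block $I$, let $\theta_I$ be the value of $|\theta|$ at its outer end. Let $M_I$ be the largest absolute partial sum of $y$ within $I$, starting from that end. Abel summation gives $|\sum_{i\in I}\theta_iy_i|\le\theta_IM_I$.

For $u>0$, the set $\{i\le m:\theta_i^2>u\}$ is an initial segment. The blocks that start in it cover at most $1+\eta$ times as many indices. The same holds at the right end. Integrating over $u$ gives $\sum_I|I|\theta_I^2\le1+\eta$. By Cauchy–Schwarz,
$$\langle\theta,y\rangle^2\le2\sigma^2(1+\eta)\sum_IT_I,\qquad T_I=\frac{M_I^2}{2\sigma^2|I|}.$$

The right side depends on $\theta$ only through $m$. The $T_I$ are independent, and (P3) gives $\Pr(T_I\ge x)\le2e^{-x}$. Hence $\mathbb Ee^{(1-\eta)T_I}\le2/\eta$. Markov's inequality and a union bound over $m$ finish the proof, since $(1-\eta)/(1+\eta)\ge1-2\eta$. ∎

### A.3 Proof of Theorem 5.1

Put $\rho=\rho(Y_0)$ and $\tau=\rho+\rho(W)$. By independence, $\tau$ is a scale. The variables $D_k=f_k(X_k)-f_k(X_k')$ are independent and symmetric. For $0<t<\rho$, truncation at $t$ and Chebyshev's inequality give
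$$\frac12<\Pr\Big(\Big|\sum_{k\in S}D_k\Big|>t\Big)\le\sum_{k\in S}\mathbb E\min\{1,D_k^2/t^2\}\le\frac{4\tau^2}{t^2}\sum_{k\in S}\mathbb Eh_k^2.$$
The last step uses $t\le\tau$ and $\min\{1,|D_k|/\tau\}\le h_k(X_k)+h_k(X_k')$.

Let $j\in S$ minimize $|\beta_j|$. Then $h_j\le h_k\le|\beta_k/\beta_j|\,h_j$ for every $k\in S$. Letting $t\uparrow\rho$, we obtain
$$\min_{k\in S}\mathbb Eh_k^2\ge\frac1{8s_*}.\tag{8}$$
Lemma A.1 now gives $\lambda_r\ge c/\kappa_r(s_*)$, and part (a) follows from Theorem 5.6.

In the Pareto model $\rho(W)=2\rho$, so $s_*=9s$. Part (b) follows from Theorem 5.2(a), with $\alpha=1/2$ for the median split and $\alpha=2$ for the other rules. ∎

### A.4 Proof of Theorem 5.2

Constants in this subsection may depend on $\alpha$. Put $\rho=\rho(Y_0)$ and use the scale $\tau=3\rho$. The density of $Y$ is at most $1/(\pi\rho)\le1/\tau$. All active features have the same profile $h$.

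*The strengths.* By the definition of $\rho$, some closed interval of length $2\rho$ contains $Y_0$ with probability at least $1/2$. So (P5) gives $\sum_k\mathbb E\min\{1,D_k^2/\rho^2\}\le C$. By (5), each term is at least $\mathbb Eh^2/2$. Together with (8), this shows that $\mathbb Eh^2\asymp1/s$. In particular, $\tau$ is large when $s$ is large.

Let $d=|Q-Q(1/2)|$. Then $\Pr(d\ge t)\asymp\min\{1,t^{-\alpha}\}$, and so
$$\Pr(h\ge u)\asymp\min\{1,(u\tau)^{-\alpha}\}\qquad(0<u\le1).$$
This has three consequences.

- For $\alpha<2$, $\alpha=2$ and $\alpha>2$, $\mathbb Eh^2$ is of order $\tau^{-\alpha}$, $\tau^{-2}\log\tau$ and $\tau^{-2}$ respectively. Hence $\tau$ is of order $s^{1/\alpha}$, $\sqrt{s\log s}$ and $\sqrt s$.
- For $\alpha<1$, $\alpha=1$ and $\alpha>1$, $\mathbb Eh$ is of order $\tau^{-\alpha}$, $\tau^{-1}\log\tau$ and $\tau^{-1}$ respectively.
- For every $\alpha$, $\lambda_2\asymp\tau^{-\min\{\alpha,2\}}$.

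For $\alpha\ne2$ we have $\lambda_2\le\lambda_K\le\lambda_\infty$, and both ends are of order $1/s$. For $\alpha=2$, Lemma A.1(b) gives $\lambda_K\asymp1/\kappa_K(s)$. Every entry of the table is therefore of order $1/\lambda_r$.

*Part (b).* Let $L_k$ be what the estimator sees of $X_k$, and let $L=(L_1,\dots,L_p)$. The samples are i.i.d. given $S$. Moreover, $S$ is independent of $L$, and $S$ is independent of $Y$. Hence
$$I(S;\text{data})\le nI(S;Y\mid L)\le nI(L;Y\mid S).$$
For fixed $S$, the chain rule and the independence of the features give
$$I(L;Y)\le\sum_{k\in S}I\big(L_k;\,Y,(X_j)_{j\ne k}\big)=\sum_{k\in S}I\big(L_k;\,Q(X_k)+W\big).$$

Direct integration shows that the $\chi^2$ divergence between the laws of $x+W$ and $W$ is $x^2/(2\rho^2)$. By Minkowski's inequality, the $\chi^2$ divergence of the law of $Q(X_k)+W$ given $L_k$ from the law of $Q(1/2)+W$ is at most $\mathbb E[d\mid L_k]^2/(2\rho^2)$. Mutual information is at most the average KL divergence from any fixed law, and $\mathrm{KL}\le\log(1+\chi^2)$. Therefore
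$$I\big(L_k;Q(X_k)+W\big)\le\mathbb E\log\Big(1+\frac{\mathbb E[d\mid L_k]^2}{2\rho^2}\Big).\tag{9}$$

If $L_k=X_k$, split the expectation at $d=\tau$. The tail estimate bounds (9) by $C(\mathbb Eh^2+\tau^{-\alpha})\le C/s$.

If $\alpha=2$ and $L_k$ takes $K$ values, apply (6) conditionally on each cell $A$ of $L_k$. This gives
$$\Pr(A)\,\mathbb E[d\mid A]^2\le4\sup_uu^2\Pr(d\ge u)\le C.$$
So (9) is at most $CK/\rho^2\le CK/(s\log s)$.

Thus $I(S;\text{data})\le Cn$ always, and $I(S;\text{data})\le CnK/\log s$ in the second case. Fano's inequality bounds the success probability by $(I(S;\text{data})+\log2)/\log\binom ps$. Since $\log\binom ps\ge\frac12s\log p$, part (b) follows.

*Part (a).* We have $\lambda_r\ge c/s^2$ and $p\ge s^C$. Theorem 5.6 therefore gives success for $n\ge C\log p/\lambda_r$. Every $n\le c\log p/\lambda_r$ is at most $p^c$, so Theorem 5.7 gives failure for such $n$ when $n\ge\log p$. For $n<\log p$, failure follows from part (b), because the success probability of Algorithm 1 does not depend on which set $S$ is. ∎

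### A.5 Proof of Theorem 5.3

Put $b=(24s)^{-1/2}$, and fix $\eta>0$ with $(1-2\eta)^3(1+\varepsilon/4)>1$.

For $k\in S$, the function $\psi$ of Lemma A.2 is monotone and satisfies $\mathrm{Cov}(U,\psi(X_k))=\mathbb E\psi^2\ge b^2$. Apply Lemma 6.4 with $a=1$. All active features have $N_{k,\infty}(R)\ge(1-\eta)b$, except with probability $Cse^{-c\eta^2n/s}=o(1)$.

Next apply Lemma 6.2 with $\sigma^2=1/12$. All inactive features have $N_{k,\infty}(U)<(1-2\eta)b$, except with probability
$$p\,n^{C_\eta}\exp\big(-(1-2\eta)^3n/(4s)\big).$$
This is $o(1)$, because $n/(4s)\ge(1+\varepsilon/4)\log p$ and $\log n=\log s+\log(n/s)=o(n/s)$.

Finally, (P1) gives $\|R-U\|_\infty\le\eta b$ with probability $1-o(1)$. On these events, every inactive feature has $N_{k,\infty}(R)<(1-\eta)b$. None of the bounds depends on the feature law. ∎

### A.6 Proof of Proposition 5.4

Write the entries of the design as $e^{1/E_{ik}}$. Set aside $A\subset S$ with $|A|=\lfloor\sqrt s\rfloor$, and put $s_0=s-|A|$. Let $t_1<t_2<t_3$ be the three smallest of the row minima $\min_{k\in S\setminus A}E_{ik}$, attained in rows $i_1,i_2,i_3$.

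With $t_0=0$, the variables $s_0(n-j+1)(t_j-t_{j-1})$ for $j=1,2,3$ are independent standard exponentials. So, with probability $1-o(1)$ uniformly in $n\ge3$, we have $1/t_j-1/t_{j+1}\ge\sqrt{ns}$ for $j=1,2$. Also, all $E_{ik}$ with $k\in A$ exceed $t_3$, except with probability at most $n|A|\,\mathbb Et_3\le9|A|/s_0=o(1)$.

Put $\eta=se^{-\sqrt{ns}}$, so that $n^3\eta=o(1)$ uniformly in $n$. On the events above,
$$Y_{i_2}\le\eta Y_{i_1},\qquad 0<Y_i\le\eta Y_{i_2}\quad\text{for }i\notin\{i_1,i_2\}.$$

*The optimal split, or the median split with $n$ odd.* Let $\ell_k$ be the size of the smallest child containing row $i_1$ among the allowed splits on feature $k$. The gain of the indicator vector of row $i_1$ is $\frac1n(\frac1{\ell_k}-\frac1n)$. For different values of $\ell_k$, the square roots of these gains differ by at least $1/(2n^3)$. The vector $Y/Y_{i_1}$ is within $\eta$ of this indicator in the maximum norm. By (2), feature $j$ therefore outranks feature $k$ whenever $\ell_j<\ell_k$.

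*The median split with $n$ even.* Here $N_{k,\mathrm{med}}(Y)=\frac1n|\sum_i\pm Y_i|$, with signs given by the two children. Since $n\eta<1$, feature $j$ outranks feature $k$ whenever $j$ puts $i_1,i_2$ in the same child and $k$ separates them.

The columns in $A\cup S^c$ are i.i.d. and independent of $(i_1,i_2)$. For $j\notin S$ and $k\in A$, the relevant condition has probability at least $1/6$. Indeed, for the optimal split $\Pr(\ell_j=\ell_k)\le2/n\le2/3$, and for the median split the probability is at least $2/9$ for either parity of $n$.

Match the features of $A$ with distinct inactive features. The condition holds for some matched pair with probability at least $1-(5/6)^{|A|}$. An inactive feature then outranks an active one, and DStump fails. ∎
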